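\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}

\title{\bf A short proof of the overlap constraints in analogical neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\hrulefill

{\small
\noindent{\bf Abstract.}
We consider the Hopfield network with Gaussian patterns, at positive load and with no external field. Barra and Guerra showed that the product of its two overlaps satisfies relations of Ghirlanda-Guerra type in the thermodynamic limit, at almost every noise level.

We give a short proof, based on an exact finite-size formula which expresses the error in these relations through one covariance with the self-overlap of the Gaussian spins. Under the standing assumption of the original paper that the pressure converges, the relations follow at all but countably many noise levels. A separate and somewhat longer estimate of the same covariance removes both the assumption and the exceptional set, and bounds the error by $O(N^{-1/3})$ at each fixed noise level.
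}

\noindent\hrulefill

\section{Introduction}

A Hopfield network \cite{hopfield,ags} that stores Gaussian patterns can be written as a bipartite spin glass, with $N$ binary neurons on one side and $k$ Gaussian spins on the other. Two replicas then have two overlaps, $q_{12}$ for the neurons and $p_{12}$ for the spins. The main result of Barra and Guerra \cite[Theorem 4.2]{BG} is that, in the high storage limit and for almost every noise level $\beta$, the product $q_{12}p_{12}$ obeys the two quadratic constraints known for spin glasses \cite{guerra,gg}. Their proof takes the self-averaging of the internal energy as an input. It expands the $\beta$-derivatives of two overlap averages, one of which gives a linear constraint of Aizenman-Contucci type \cite{ac}. It then expands the second moment of the energy and solves a linear system.

For spin glasses, shorter routes are known. Following Chatterjee \cite{chatterjee}, Panchenko \cite{panchenko} and then Auffinger and Chen \cite{auffinger} proved in general settings that the energy concentrates in $L^1$ wherever a self-averaging pressure has a differentiable limit. One integration by parts then gives the constraints, if the self-overlap is constant and the test functions are bounded. This is the simplest method we know of, but both conditions fail for the network. A direct adaptation has to control two observables, the bipartite energy and the self-overlap $p_{11}$. It also needs moment estimates for the unbounded overlaps, and concentration for a pressure that is not Lipschitz in the patterns.

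Our proof avoids most of this work. Integrating by parts once in the spins and once in the patterns removes the energy from the problem: at finite $N$, the error in each constraint is $1-1/\beta$ times a covariance with $p_{11}$, plus an explicit term with a factor $1/k$. The underlying computation, without a test function, is already in \cite{BG}, where it serves to evaluate the energy and to produce noise-dependent identities. Our point is that, with a test function, it yields the quadratic constraints themselves. It remains to show that the variance of $p_{11}$ vanishes. For this we use exponential moments, as in \cite{auffinger}, arranged so that a single Jensen inequality gives the $L^2$ bound. The only other tool is the Gaussian Poincar\'e inequality. No overlap average is differentiated in $\beta$, and no truncation or random matrix estimate is needed.

Like \cite{BG}, this proof assumes that the pressure has a thermodynamic limit. That is now a theorem \cite[Theorem 1.3]{ali}; see also the announcement \cite{ccm}. Since it is a difficult one, we add a second estimate of the covariance which does not use it, and which works at every $\beta$. This estimate combines the Brascamp-Lieb inequality with a transitive symmetry, an idea used for spin glasses by Aronow and Lopatto \cite{al}.

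Section 2 fixes the notation. Section 3 treats the self-overlap, and Section 4 completes the proof of the constraints. Section 5, which is not needed for that proof, extends them to every noise level. Section 6 is a summary.

\section{The model and its order parameters}

The neurons are $\sigma\in\{-1,1\}^N$. The patterns form an $N\times k$ matrix $\xi=(\xi_i^\mu)$ of independent standard Gaussian variables, with expectation $\E$. All limits are taken as $N\to\infty$ with $k/N\to\alpha\in(0,\infty)$. For $\beta>0$ and $z\in\mathbb{R}^k$ put
\[
h(\sigma)=\frac{\xi^{T}\sigma}{\sqrt N},\qquad
K(\sigma,z)=\sqrt\beta\,h(\sigma)\cdot z=\sqrt{\frac{\beta}{N}}\sum_{i,\mu}\xi_i^\mu\sigma_i z_\mu .
\]
If $\gamma$ is the standard Gaussian measure on $\mathbb{R}^k$, the partition function is
\begin{equation}\label{Z}
Z(\beta)=\sum_\sigma e^{\beta|h(\sigma)|^2/2}=\sum_\sigma\int e^{K(\sigma,z)}\,d\gamma(z).
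\end{equation}
The Boltzmann state $\omega$ gives $(\sigma,z)$ the weight $Z^{-1}e^{K}d\gamma$. We write $\Omega$ for the product state on replicas $(\sigma^a,z^a)$ sharing the same patterns, and $\langle\cdot\rangle=\E\,\Omega(\cdot)$. The overlaps and their product are
\[
q_{ab}=\frac{\sigma^a\cdot\sigma^b}{N},\qquad
p_{ab}=\frac{z^a\cdot z^b}{k},\qquad
R_{ab}=q_{ab}p_{ab}.
\]
Note that $R_{11}=p_{11}$ and $R_{ab}^2\le p_{ab}^2\le p_{aa}p_{bb}$.

Under $\omega$, given $\sigma$, the vector $z$ is Gaussian with mean $\sqrt\beta\,h(\sigma)$ and identity covariance. Boltzmann averages of polynomials are therefore smooth in $\xi$ and grow at most polynomially, as do their derivatives. This justifies the integrations by parts below.

The quenched pressure is $A_N(\beta)=N^{-1}\E\ln Z(\beta)$. The assumption we take over from \cite[Section 2]{BG} is that
\begin{equation}\label{limit}
A(\beta)=\lim_{N\to\infty}A_N(\beta)\quad\text{exists and is finite for all }\beta>0.
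\end{equation}
Each $A_N$ is convex by (\ref{Z}). Hence $A$ is convex, and differentiable outside a countable set.

\section{Properties of the self-overlap}

Self-averaging of the pressure is classical for Hopfield models (see for instance \cite{st}). With Gaussian patterns it has a very short proof, because $\ln Z$ bounds its own gradient.

\begin{proposition}\label{pressure}
For all $N$, $k$ and $\beta>0$, we have $\Var(\ln Z(\beta))\le 2\beta N A_N(\beta)$.
\end{proposition}
\textbf{Proof}\\
Each term of the first sum in (\ref{Z}) is at most $Z$, so $\beta|h(\sigma)|^2\le2\ln Z$ for every $\sigma$. Also $\partial\ln Z/\partial\xi_i^\mu=\beta N^{-1/2}\omega(\sigma_ih_\mu)$. Thus
\[
|\nabla_\xi\ln Z|^2\le\beta^2\omega(|h|^2)\le2\beta\ln Z .
\]
Now apply the Gaussian Poincar\'e inequality $\Var G\le\E|\nabla G|^2$ to $G=\ln Z$. \ $\Box$

\begin{theorem}\label{self}
Assume (\ref{limit}), let $A$ be differentiable at $\beta>0$, and set $\bar p=1+2\beta A'(\beta)/\alpha$. Then $\langle(p_{11}-\bar p)^2\rangle\to0$.
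\end{theorem}
\textbf{Proof}\\
For $|b|<1$, the Gaussian integral over $z$ gives
\[
\Lambda_N(b):=\frac2k\ln\omega\big(e^{kbp_{11}/2}\big)
=-\ln(1-b)+\frac2k\ln\frac{Z(\beta/(1-b))}{Z(\beta)} .
\]
By (\ref{limit}) and Proposition \ref{pressure}, $\Lambda_N(b)$ converges in $L^2$ to the constant
\[
\Lambda(b)=-\ln(1-b)+\frac2\alpha\Big(A\Big(\frac{\beta}{1-b}\Big)-A(\beta)\Big),
\]
and $\Lambda(b)=b\bar p+o(b)$ as $b\to0$.

Let $v=\omega((p_{11}-\bar p)^2)^{1/2}$ and $0<b<1$. The function $\cosh\sqrt y=\sum_j y^j/(2j)!$ is convex for $y\ge0$, so Jensen's inequality gives
\[
\frac12e^{kbv/2}\le\cosh\frac{kbv}{2}
\le\omega\Big(\cosh\frac{kb(p_{11}-\bar p)}{2}\Big)
\le\max_{\pm}e^{k(\Lambda_N(\pm b)\mp b\bar p)/2}.
\]
Taking logarithms,
\[
v\le\frac{2\ln2}{kb}+\frac1b\sum_\pm|\Lambda_N(\pm b)\mp b\bar p| .
\]
Therefore $\limsup_N(\E v^2)^{1/2}\le b^{-1}\sum_\pm|\Lambda(\pm b)\mp b\bar p|$, and the right side tends to zero with $b$. \ $\Box$

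\section{Constraints}

For a function $f$ of the first $n$ replicas, the error in the corresponding Ghirlanda-Guerra relation is
\[
\Delta_n(f)=n\langle fR_{1,n+1}\rangle-\langle f\rangle\langle R_{12}\rangle-\sum_{a=2}^n\langle fR_{1a}\rangle .
\]
It can be computed exactly.

\begin{proposition}\label{exact}
Let $f$ be a monomial in the overlaps $q_{ab},p_{ab}$ with $a,b\le n$, and let $d$ be its degree in $z^1$. For all $N$, $k$ and $\beta>0$,
\begin{equation}\label{formula}
\Delta_n(f)=\Big(1-\frac1\beta\Big)\Big(\langle p_{11}f\rangle-\langle p_{11}\rangle\langle f\rangle\Big)+\frac{d}{\beta k}\langle f\rangle .
\end{equation}
\end{proposition}
\textbf{Proof}\\
Write $K^1=K(\sigma^1,z^1)$. We evaluate $\langle fK^1\rangle$ in two ways.

First we integrate by parts in $z^1$. The divergence of the vector field $z^1f\,e^{K^1-|z^1|^2/2}$ has integral zero. Since $z^1\cdot\nabla_{z^1}f=d\,f$ and $z^1\cdot\nabla_{z^1}K^1=K^1$, this says that
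\begin{equation}\label{spins}
\langle fK^1\rangle=k\langle p_{11}f\rangle-(k+d)\langle f\rangle .
\end{equation}

Next we integrate by parts in $\xi$. For a polynomial $G$ in $n$ replicas,
\[
\E\,\xi_i^\mu\Omega(G)=\E\,\frac{\partial\Omega(G)}{\partial\xi_i^\mu}
=\sqrt{\frac\beta N}\,\Big\langle G\Big(\sum_{a=1}^n\sigma_i^az_\mu^a-n\sigma_i^{n+1}z_\mu^{n+1}\Big)\Big\rangle .
\]
Taking $G=\sqrt{\beta/N}\,\sigma_i^1z_\mu^1f$ and summing over $i,\mu$, we get
\begin{equation}\label{patterns}
\langle fK^1\rangle=\beta k\Big\langle f\Big(p_{11}+\sum_{a=2}^nR_{1a}-nR_{1,n+1}\Big)\Big\rangle .
\end{equation}

Comparison of (\ref{spins}) and (\ref{patterns}) gives
\[
n\langle fR_{1,n+1}\rangle-\sum_{a=2}^n\langle fR_{1a}\rangle
=\Big(1-\frac1\beta\Big)\langle p_{11}f\rangle+\frac{k+d}{\beta k}\langle f\rangle .
\]
For $n=1$ and $f=1$ this reads $\langle R_{12}\rangle=(1-1/\beta)\langle p_{11}\rangle+1/\beta$. Multiply this special case by $\langle f\rangle$ and subtract it from the general one. \ $\Box$

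\bigskip
We can now prove the theorem of Barra and Guerra. As in \cite{BG}, the relations are asymptotic: the difference of their two sides tends to zero.

\begin{theorem}\label{main}
Assume (\ref{limit}). At every $\beta>0$ where $A$ is differentiable, and so for all but countably many $\beta$,
\begin{align}
\langle q_{12}p_{12}q_{23}p_{23}\rangle-\frac12\langle q_{12}^2p_{12}^2\rangle-\frac12\langle q_{12}p_{12}\rangle^2&\longrightarrow0,\label{gg1}\\
\langle q_{12}p_{12}q_{34}p_{34}\rangle-\frac13\langle q_{12}^2p_{12}^2\rangle-\frac23\langle q_{12}p_{12}\rangle^2&\longrightarrow0.\label{gg2}
\end{align}
\end{theorem}
\textbf{Proof}\\
Let $f$ be $R_{12}$ or $R_{23}$. Then $\langle f^2\rangle\le\langle p_{11}p_{22}\rangle\le\langle p_{11}^2\rangle$, which is bounded by Theorem \ref{self}. By the same theorem and the Cauchy-Schwarz inequality, the right side of (\ref{formula}) tends to zero. Using the symmetry between replicas, we obtain
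\begin{align*}
\Delta_2(R_{12})&=2\langle R_{12}R_{23}\rangle-\langle R_{12}\rangle^2-\langle R_{12}^2\rangle\longrightarrow0,\\
\Delta_3(R_{23})&=3\langle R_{12}R_{34}\rangle-\langle R_{12}\rangle^2-2\langle R_{12}R_{23}\rangle\longrightarrow0 .
\end{align*}
Half of the first line is (\ref{gg1}), and a third of the sum of the two lines is (\ref{gg2}). \ $\Box$

\bigskip
The difference of the two lines gives, under the same hypotheses, the linear constraint of \cite[Proposition 4.1]{BG}:
\[
\langle R_{12}^2\rangle-4\langle R_{12}R_{23}\rangle+3\langle R_{12}R_{34}\rangle\longrightarrow0 .
\]

\section{Constraints at every noise level}

We now estimate the covariance in (\ref{formula}) without using (\ref{limit}) or Section 3. The value $\beta>0$ is fixed, and the constants in $O(\cdot)$ do not depend on $N$. We use two standard facts.
\begin{itemize}
\item The Brascamp-Lieb inequality \cite[Theorem 4.1]{bl}: if a probability measure $\nu$ on a Euclidean space has density proportional to $e^{-V}$, with $V$ smooth and $\nabla^2V\ge I$, then $\Var_\nu G\le\int|\nabla G|^2d\nu$ for every smooth $G$ with bounded gradient.
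\item The operator norm of $\xi$ satisfies $\E\|\xi\|^j\le C_j(N+k)^{j/2}$ for every $j\ge1$ (integrate the tail bound in \cite[Theorem 4.4.5]{vershynin}).
\end{itemize}
Since $z$ is $\sqrt\beta\,h(\sigma)$ plus a standard Gaussian vector, and $|h(\sigma)|\le\|\xi\|$, the second fact gives $\langle p_{11}^j\rangle=O(1)$ for every $j$. Hence every fixed monomial in the overlaps has bounded moments of all orders.

We pass to polar coordinates in $z$. Put
\[
r=\sqrt\beta\,|z|,\qquad x=\frac{\sigma z^T}{\sqrt N\,|z|}\in\mathbb{R}^{N\times k}.
\]
For the entrywise scalar product, $|x|=1$ and $K=r\,\xi\cdot x$. Let $\pi$ be the law of $x$ when $\sigma$ and $z/|z|$ are independent and uniform. Define
\[
\phi(r)=\ln\int e^{r\xi\cdot x}d\pi(x),\qquad d\pi_r=e^{r\xi\cdot x-\phi(r)}d\pi,
\]
and let $g(r)=\phi'(r)=\pi_r(\xi\cdot x)$ and $\bar g(r)=\E g(r)$. The function $g$ is continuous and nondecreasing, with $g(0)=0$ and $g\le\|\xi\|$. In particular $0\le\bar g\le L:=\E\|\xi\|=O(\sqrt N)$.

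The next proposition follows the method of \cite{al}. Its second assertion says that $\E\phi$ is concave in $r^2$. For Ising systems this kind of concavity is known, see for example \cite[Section 6.3]{dyson}. For the limiting pressure of the present model it is stated in \cite{ccm}, where it is read off a variational formula and used to show that the optimal radius is unique. The proof of Theorem \ref{every} is a finite-size version of that uniqueness argument.

\begin{proposition}\label{sphere}
For every $r>0$ we have $\Var g(r)\le1$. Moreover, $\bar g(r)/r$ is nonincreasing on $(0,\infty)$.
\end{proposition}
\textbf{Proof}\\
Fix $r$. Sample $\xi$, and then sample $x$ from $\pi_r$. The conditional law $\nu_x$ of $\xi$ given $x$ has density proportional to
\[
\exp\big(-|\xi|^2/2+r\,\xi\cdot x-\phi(r)\big).
\]
As $\phi(r)$ is convex in $\xi$, the Brascamp-Lieb inequality applies to $\nu_x$.

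Consider the maps $T:y\mapsto SyO$, with $S$ a diagonal matrix of signs and $O$ orthogonal. They are isometries of $\mathbb{R}^{N\times k}$ which preserve $\pi$ and act transitively on its support. So $\phi(r)$ is unchanged by $\xi\mapsto T\xi$, and $T$ carries $\nu_x$ to $\nu_{Tx}$. It follows that the mean of
\[
G_\lambda=\xi\cdot x-\lambda\phi(r)/r
\]
under $\nu_x$ does not depend on $x$. The total variance of $G_\lambda$ is thus the average of its conditional variances, and
\[
\Var G_\lambda\le\E\,\pi_r\big(|\nabla_\xi G_\lambda|^2\big)=\E\,\pi_r\big(|x-\lambda\pi_r(x)|^2\big).
\]
Since $g(r)=\pi_r(G_0)$, the choice $\lambda=0$ gives $\Var g(r)\le\Var G_0\le1$. The choice $\lambda=1$ gives
\[
\bar g'(r)=\E\Var_{\pi_r}G_1\le\Var G_1\le\E\,\pi_r\big(|x-\pi_r(x)|^2\big)=\frac{\bar g(r)}{r},
\]
where the last equality is Gaussian integration by parts in $\bar g(r)=\E\,\xi\cdot\pi_r(x)$. Hence $(\bar g(r)/r)'\le0$. \ $\Box$

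\begin{theorem}\label{every}
Suppose only that $k/N\to\alpha\in(0,\infty)$. For every fixed $\beta>0$, every $n$ and every fixed monomial $f$ in the overlaps of the first $n$ replicas, $\Delta_n(f)=O(N^{-1/3})$. In particular (\ref{gg1}) and (\ref{gg2}) hold at every $\beta>0$, with this rate.
\end{theorem}
\textbf{Proof}\\
We first bound $D=\sup_r|g(r)-\bar g(r)|$, as in the proof of the Glivenko-Cantelli theorem. Extend $g$ and $\bar g$ to $r=\infty$ by their limits. The bound $\Var g\le1$ persists there by dominated convergence. Take $m=\lceil N^{1/3}\rceil$ and points $0=r_0<\dots<r_m=\infty$ such that $\bar g(r_j)-\bar g(r_{j-1})\le L/m$. By monotonicity, $D\le L/m+\max_{1\le j\le m}|g(r_j)-\bar g(r_j)|$. So
\begin{equation}\label{D}
\E D^2\le2L^2/m^2+2m=O(N^{1/3}).
\end{equation}

Next we locate the radius. Let $N$ be large enough that $k\ge2$, and define $r_*>0$ by
\[
\frac1\beta=\frac{k-1}{r_*^2}+\frac{\bar g(r_*)}{r_*}.
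\]
This is possible because the right side decreases continuously from $\infty$ to $0$. From $r_*^2\le\beta(k+Lr_*)$ we get $r_*=O(\sqrt N)$, so $c=(k-1)/r_*^2$ stays bounded away from zero. Set
\[
U(r):=\frac r\beta-\frac{k-1}{r}-\bar g(r)
=c\Big(1+\frac{r_*}{r}\Big)(r-r_*)+r\Big(\frac{\bar g(r_*)}{r_*}-\frac{\bar g(r)}{r}\Big).
\]
By Proposition \ref{sphere}, $(r-r_*)U(r)\ge c(r-r_*)^2$.

Under $\omega$, the radius has density proportional to $r^{k-1}e^{\phi(r)-r^2/(2\beta)}$. Its logarithmic derivative is $g-\bar g-U$. We integrate by parts against $r-r_*$; the boundary terms vanish, and we find
\begin{align*}
c\,\omega\big((r-r_*)^2\big)&\le\omega\big((r-r_*)U(r)\big)=1+\omega\big((r-r_*)(g(r)-\bar g(r))\big)\\
&\le1+\frac{D^2}{2c}+\frac c2\,\omega\big((r-r_*)^2\big).
\end{align*}
Together with (\ref{D}), this gives $\langle(r-r_*)^2\rangle=O(N^{1/3})$.

Finally, $p_{11}=r^2/(\beta k)$. By H\"older's inequality with exponents $2,4,4$ and the moment bounds above,
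\[
\langle p_{11}f\rangle-\langle p_{11}\rangle\langle f\rangle
=\frac{\big\langle(r-r_*)(r+r_*)(f-\langle f\rangle)\big\rangle}{\beta k}
=O\Big(\frac{N^{1/6}N^{1/2}}{N}\Big)=O(N^{-1/3}).
\]
Proposition \ref{exact} now gives the bound on $\Delta_n(f)$. The left sides of (\ref{gg1}) and (\ref{gg2}) are linear combinations of $\Delta_2(R_{12})$ and $\Delta_3(R_{23})$, as seen in Section 4. \ $\Box$

\section{Summary}

In the analogical network, formula (\ref{formula}) reduces the Ghirlanda-Guerra relations for $q_{12}p_{12}$ to the fluctuations of one quantity, the self-overlap of the Gaussian spins. Where the limiting pressure is differentiable, the inequalities of Poincar\'e and Jensen show that these fluctuations vanish, and the theorem of Barra and Guerra follows. With the Brascamp-Lieb inequality, the same formula gives the relations at every noise level without reference to the limiting pressure.

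Both arguments rely on the patterns being Gaussian, and the second also relies on the symmetry of the model in zero field. We have not proved identities for $q_{12}$ and $p_{12}$ separately, and we do not claim that the rate $N^{-1/3}$ is optimal.

\end{document}
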